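\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Rad}{\mathcal R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ellm}{\ell_m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bfseries Rademacher Bounds for Sparsely Activated Neural Networks\\
without Covers or Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide ReLU network has small Rademacher complexity if each input activates only a few of its
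units. For width $s$, at most $k$ active units, weight and bias bounds $W,B$, and $m$ inputs of
norm at most $R$, \citet{li2026} proved
$\Rad(S)\le CWR\min\{k,\sqrt{sk/m}\log^{3/2}(2m)\}+kB/\sqrt m$
using dual Sudakov covers and chaining. We give a short proof that uses neither. It writes the
ReLU exactly as an average of interval indicators, and then applies Cauchy--Schwarz and one
Gaussian change of variables. The proof covers all parameters and lowers the exponent of the
logarithm from $3/2$ to $1$. A separate example shows that the exponent cannot go below $1/4$,
so the logarithm-free rate conjectured by \citet{awasthi2024} fails on general input sets.
\end{abstract}

\noindent\textbf{Keywords:} Activation sparsity, Rademacher complexity, change of measure,
PAC-Bayes, neural networks

\section{Introduction}
\label{sec:intro}

In a sparsely activated network, a typical hidden unit is silent on most of the sample. A fixed
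unit that is active on $t$ inputs has correlation of order at most $\sqrt t$ with random signs.
Bounding the capacity of the network comes down to showing that this remains nearly true when
the unit, and hence its active set, is chosen after the signs are seen.

\citet{awasthi2024} introduced the model and took a union bound over active sets, which costs a
factor $\sqrt n$ in dimension $n$. They conjectured that this factor is unnecessary.
\citet{li2026}, abbreviated LSJGH below, replaced it by $\log^{3/2}(2m)$. Theirs is the only
earlier proof of this bound that we know. We reprove their main theorem by a direct computation,
with a smaller logarithm.

\subsection{Model and results}

We keep the setting of LSJGH. The integers $n,s,m\ge1$ and $1\le k\le s$ and the reals
$W,B,R\ge0$ are arbitrary. So is the nonempty subset $\mathcal X_0$ of the Euclidean ball
$\{x\in\R^n:\|x\|\le R\}$. The activation is $\sigma(z)=\max\{z,0\}$.

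\begin{definition}[Sparsely activated networks]
\label{def:class}
A function on $\mathcal X_0$ belongs to $\Hc=\mathcal H_{n,s,k}^{W,B}(\mathcal X_0)$ if it can
be written as $h(x)=\sum_{j=1}^su_j\sigma(\ip{w_j}x-b_j)$ with
\[
 \|u\|_\infty\max_j\|w_j\|\le W,\qquad \|u\|_\infty\max_j|b_j|\le B,\qquad
 \#\{j:\ip{w_j}x>b_j\}\le k\quad(x\in\mathcal X_0).
\]
\end{definition}

Given $S=(x_1,\ldots,x_m)$ and a uniform vector $\zeta\in\{-1,1\}^m$, put
\[
 \Rad_{\Hc}(S)=\frac1m\E_\zeta\sup_{h\in\Hc}\sum_{i=1}^m\zeta_ih(x_i),\qquad
 A=WR,\quad \ellm=\log(2m),\quad \rho_m=\frac1m\E\Bigl|\sum_{i=1}^m\zeta_i\Bigr|,
\]
where $\log$ is the natural logarithm.

\begin{theorem}[Upper bound with one logarithm]
\label{thm:upper}
Every sample $S\in\mathcal X_0^m$ satisfies
\begin{equation}
\label{eq:main}
 \Rad_{\Hc}(S)\le82A\min\Bigl\{k,\sqrt{\frac{sk}m}\,\ellm\Bigr\}+kB\rho_m,
\end{equation}
as well as $\Rad_{\Hc}(S)\le k(A+B)$ and $\Rad_{\Hc}(S)\le2s(A+B)/\sqrt m$.
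\end{theorem}

The main theorem of LSJGH (their Theorem~2) is this statement with $\ellm^{3/2}$ in place of
$\ellm$ and a universal constant $C$ in place of $82$. Since $\ellm\ge\log2$, it follows from
Theorem~\ref{thm:upper} with $C=100$.

\begin{theorem}[A logarithm is necessary]
\label{thm:lower}
Let $W=R=1$ and $B=1/4$. For infinitely many $m$, there are $n,s,k$ and a finite input set
$\mathcal X_0$ whose uniform distribution $D_x$ satisfies
\[
 \E_{S\sim D_x^m}\Rad_{\Hc}(S)\ge\frac1{100}\sqrt{\frac{sk}m}\,\ellm^{1/4}.
\]
\end{theorem}

This rules out the conjectured bound $O((A+B)\sqrt{sk/m})$, which LSJGH left open.
Theorem~\ref{thm:lower} is a supplement and plays no part in the upper bound, whose entire
proof is Section~\ref{sec:upper}.

\paragraph{Comparison with the earlier proof.}
Both proofs reduce the problem to one neuron, normalized by the square root of its activation
count. LSJGH then take five steps. They prove a dual Sudakov estimate by Gaussian packing, turn
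the resulting cover into one that respects supports, merge the covers for all activation counts,
prove a chaining inequality, and sum the entropies. Lemma~\ref{lem:window} and
Proposition~\ref{prop:neuron} replace all five. They construct no net and approximate no neuron,
so there are no increments or residuals to control. Their only tools are the Gaussian tail
bound, $\cosh\lambda\le e^{\lambda^2/2}$, and the inequalities of Jensen and Cauchy--Schwarz.

\subsection{Technique overview}

\paragraph{One window measures both output and activity.}
Take a pre-activation $g$ and a noise value $z\in[-1,1]$, and consider the scales $r>0$ at which
$z+g/r$ lies in the window $[2,3]$. There are none if $g\le0$. If $g>0$, they form an interval
whose length is proportional to $g$ and whose logarithmic length is bounded. Integrating against
$dr$ therefore recovers the ReLU, while integrating against $dr/r$ counts activations. The noise
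affects only the constant of proportionality, which can be divided out.

\paragraph{Noise makes the bound uniform.}
We may thus replace a weight vector $\theta$ by $\xi+\theta/r$, where $\xi$ is a truncated
Gaussian, without incurring any error. Comparing the law of this vector with one fixed Gaussian
costs $O(\ellm/r^2)$, whatever the dimension and whatever $\theta$ in the unit ball.
Cauchy--Schwarz pairs the measure $dr/r$ with $r\,dr$, so these costs add up to
$\ellm\int_{1/\sqrt m}^1dr/r\le\ellm^2$. The square root of this is the logarithm in
\eqref{eq:main}.

\subsection{Related work}

The reduction in Lemma~\ref{lem:reduce} is not new. Charging a unit the square root of its
activation count goes back to \citet{awasthi2024}. The normalized supremum $Q$, the observation
that at most $k$ units have a very negative threshold, and the arguments for the two auxiliary
bounds of Theorem~\ref{thm:upper} come from LSJGH. Keeping our window away from zero serves the
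same purpose as the downward shift of their cover. The $\ell_\infty$ contraction inequality of
\citet{foster2019} also yields square-root dependence on the number of components, and it too
rests on covering numbers and chaining.

Our change of measure is the PAC-Bayesian, or Donsker--Varadhan, argument \citep{catoni2007}.
Gaussian perturbation of a weight vector is standard in margin bounds
\citep{langford2002,mcallester2003}. Truncated perturbations appear in \citet{neyshabur2018}
and in \citet{zhivotovskiy2024}, who uses them to avoid chaining for random matrices and is the
closest to us in method. Shifting a Gaussian restricted to a symmetric set is also the first step
in the proof of dual Sudakov used by LSJGH. \citet{audibert2007} apply PAC-Bayes at several
scales along a chain, and integrating over dilations is familiar from Calder\'on's reproducing
formula. What we add is the pair of window formulas, which lets the change of measure act on a
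sparse ReLU with no smoothing error.

The lower bound uses the standard tensor embedding of the exponential Hamming kernel. It is
similar in spirit to the logarithmic excess in the VC dimension of $k$-fold unions found by
\citet{eisenstat2007}, where there is no norm or sparsity constraint.

\section{A short proof of the upper bound}
\label{sec:upper}

Fix $S$ and lift its points to $y_i=(x_i/R,-1)/\sqrt2\in\R^{n+1}$, reading $x_i/R$ as $0$ if
$R=0$. Then $\|y_i\|\le1$. For $\theta\in\R^{n+1}$ let $t(\theta)=\#\{i:\ip\theta{y_i}>0\}$,
and define
\[
 Q=\sup_{\|\theta\|\le1,\ t(\theta)\ge1}\ \frac1{\sqrt{t(\theta)}}
   \Bigl|\sum_{i=1}^m\zeta_i\sigma(\ip\theta{y_i})\Bigr|.
\]

\subsection{Reduction to one neuron}

\begin{lemma}[Activation budget]
\label{lem:reduce}
We have $\Rad_{\Hc}(S)\le2A\min\{k,\sqrt{sk/m}\,\E Q\}+kA/\sqrt m+kB\rho_m$.
\end{lemma}
\begin{proof}
Given $h\in\Hc$, move each $|u_j|$ inside the ReLU. This creates no activation and gives
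\begin{equation}
\label{eq:reduced}
 h(x)=\sum_{j=1}^s\pm\,\sigma(\ip{v_j}x-\beta_j),\qquad\|v_j\|\le W,\quad|\beta_j|\le B.
\end{equation}
Units with $\beta_j\ge A$ vanish on $\mathcal X_0$. Units with $\beta_j<-A$ are active on all of
$\mathcal X_0$, so they are affine there and number at most $k$. Their contribution to
$\sum_i\zeta_ih(x_i)$ is at most $kW\|\sum_i\zeta_ix_i\|+kB|\sum_i\zeta_i|$, whose mean is at
most $kA\sqrt m+kBm\rho_m$.

The remaining units have $-A\le\beta_j<A$, and exist only if $A>0$. For these, put
$\theta_j=(v_j/W,\beta_j/A)/\sqrt2$, so that $\|\theta_j\|\le1$ and
$\ip{v_j}{x_i}-\beta_j=2A\ip{\theta_j}{y_i}$. Sparsity gives $\sum_jt(\theta_j)\le km$. As each
output is at most $2A$, these units contribute at most $2Akm$. They also contribute at most
$2AQ\sum_j\sqrt{t(\theta_j)}\le2AQ\sqrt{skm}$. None of the final bounds depends on $h$, so we
may take the supremum, average over $\zeta$, and divide by $m$.
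\end{proof}

\subsection{The ReLU as an average of windows}

Let $\psi$ be the indicator function of $[2,3]$.

\begin{lemma}[Window formulas]
\label{lem:window}
For all $g,z\in[-1,1]$,
\[
 \int_0^1\psi(z+g/r)\,dr=\frac{\sigma(g)}{(2-z)(3-z)},\qquad
 \int_0^1\psi(z+g/r)\,\frac{dr}r\le\ind\{g>0\}.
\]
\end{lemma}
\begin{proof}
If $g\le0$, both integrands vanish. If $g>0$, then $\psi(z+g/r)=1$ exactly for $r$ in
$[g/(3-z),\,g/(2-z)]$. This interval lies in $(0,1]$, has the stated length, and has endpoint
ratio at most $2<e$.
\end{proof}

\subsection{One change of measure for all neurons}

\begin{proposition}[Single-neuron bound]
\label{prop:neuron}
We have $\E Q\le40\,\ellm$.
\end{proposition}
\begin{proof}
Let $G$ be the Gaussian vector in $\R^{n+1}$ with density proportional to
$e^{-2\ellm\|w\|^2}$. Each $\ip G{y_i}$ has variance at most $1/(4\ellm)$, so the event
$\mathcal E=\{\max_i|\ip G{y_i}|\le1\}$ fails with probability at most
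$2me^{-2\ellm}\le1/2$. Let $\xi$ have the law of $G$ conditioned on $\mathcal E$. By symmetry,
$\E\xi=0$. Define constants $a_i\in(0,1]$ by
\[
 \frac1{a_i}=\E_\xi\frac{12}{(2-\ip\xi{y_i})(3-\ip\xi{y_i})},
\]
and for $w\in\R^{n+1}$ put
\[
 N(w)=\sum_i\psi(\ip w{y_i}),\qquad
 Y(w)=\frac1{\sqrt{N(w)}}\sum_ia_i\zeta_i\,\psi(\ip w{y_i}),
\]
with $Y(w)=0$ if $N(w)=0$. For fixed $w$, the variable $Y(w)$ is a Rademacher sum whose
coefficient vector has norm at most $1$. In particular, $Y(w)^2\le m$.

\emph{Step 1: separate the activation count.}
Fix $\zeta$ and $\|\theta\|\le1$, and write $w_r=\xi+\theta/r$. Lemma~\ref{lem:window} with
$g=\ip\theta{y_i}$ and $z=\ip\xi{y_i}$ gives
\[
 \sum_i\zeta_i\sigma(\ip\theta{y_i})=12\int_0^1\E_\xi\bigl[\sqrt{N(w_r)}\,Y(w_r)\bigr]\,dr,
 \qquad\int_0^1\E_\xi N(w_r)\,\frac{dr}r\le t(\theta).
\]
By Cauchy--Schwarz in $(r,\xi)$,
\begin{equation}
\label{eq:cs}
 \Bigl(\sum_i\zeta_i\sigma(\ip\theta{y_i})\Bigr)^2
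 \le144\,t(\theta)\int_0^1r\,\E_\xi Y(w_r)^2\,dr.
\end{equation}

\emph{Step 2: remove the dependence on $\theta$.}
Let $\Psi=2\,\E_Ge^{Y(G)^2/4}\ge2$, a function of $\zeta$ alone. For any vector $\mu$,
translate the Gaussian integral by $\mu$, restrict it to $\mathcal E$, and apply Jensen's
inequality. Since $\P[\mathcal E]\ge1/2$ and $\E\xi=0$, this yields
\begin{align*}
 \Psi&=2\,\E_G\exp\Bigl(\tfrac14Y(G+\mu)^2-4\ellm\ip G\mu-2\ellm\|\mu\|^2\Bigr)\\
 &\ge\exp\Bigl(\tfrac14\E_\xi Y(\xi+\mu)^2-2\ellm\|\mu\|^2\Bigr).
\end{align*}
Taking $\mu=\theta/r$ shows that $\E_\xi Y(w_r)^2\le4\log\Psi+8\ellm/r^2$. Insert this in
\eqref{eq:cs} for $r\ge1/\sqrt m$, and use $Y^2\le m$ for smaller $r$. Since $\theta$ was
arbitrary,
\begin{equation}
\label{eq:Q}
 Q^2\le144\bigl(\tfrac12+2\log\Psi+4\ellm\log m\bigr).
\end{equation}

\emph{Step 3: average over the signs.}
For fixed $w$, the bound $\cosh\lambda\le e^{\lambda^2/2}$ gives
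$\E_\zeta e^{\lambda Y(w)}\le e^{\lambda^2/2}$ for all real $\lambda$. With $\gamma$ a standard
normal variable, it follows that
\[
 \E_\zeta e^{Y(w)^2/4}=\E_\gamma\E_\zeta e^{\gamma Y(w)/\sqrt2}
 \le\E_\gamma e^{\gamma^2/4}=\sqrt2.
\]
Hence $\E\log\Psi\le\log\E\Psi\le\frac32\log2$. Now \eqref{eq:Q} and $\ellm\ge\log2$ give
$\E Q^2\le144(3+4\ellm^2)\le144\cdot11\,\ellm^2\le(40\,\ellm)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Combine Lemma~\ref{lem:reduce} with Proposition~\ref{prop:neuron}. Because $k\le s$ and
$\ellm\ge1/2$, we have $k/\sqrt m\le2\min\{k,\sqrt{sk/m}\,\ellm\}$, and \eqref{eq:main} follows.

By \eqref{eq:reduced} and sparsity, $|h|\le k(A+B)$ on $\mathcal X_0$, which gives the second
bound. The third uses the contraction principle \citep[Theorem~4.12]{ledoux1991}: if
$T\subseteq\R^m$ is bounded and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, then
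$\E\sup_{z\in T}|\sum_i\zeta_i\varphi(z_i)|\le2\,\E\sup_{z\in T}|\sum_i\zeta_iz_i|$.
With $\varphi=\sigma$, each of the $s$ units in \eqref{eq:reduced} adds at most
$2W\E\|\sum_i\zeta_ix_i\|+2B\E|\sum_i\zeta_i|\le2(A+B)\sqrt m$ to $m\Rad_{\Hc}(S)$.
\end{proof}

\section{A logarithmic lower bound on the same class}
\label{sec:lower}

The inputs will be the axis-parallel lines of a grid, and each grid point will supply a neuron
that is active on the lines through it. Once the signs are drawn, the network keeps the points
all of whose lines are positive.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
For a large integer $L$, set
\[
 q=4^L,\qquad k=2^{L+2},\qquad s=kq^{L-1},\qquad m=Lq^{L-1},\qquad n=(q+2)^L.
\]
Encode the $m$ axis-parallel lines of $[q]^L$ as the words of length $L$ over $[q]\cup\{*\}$
with exactly one $*$. Take orthonormal vectors $e_0,e_1,\ldots,e_q,e_*$, and map a word $z$ to
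the unit vector $\Phi(z)=\bigotimes_{l=1}^L\bigl((e_0+e_{z_l})/\sqrt2\bigr)$. Words at Hamming
distance $d$ have inner product $2^{-d}$. A grid point $z$ is at distance $1$ from the lines
through it and at distance at least $2$ from all other lines. So for every line $p$,
\[
 \sigma\bigl(\ip{\Phi(z)}{\Phi(p)}-\tfrac14\bigr)=\tfrac14\ind\{z\in p\}.
\]
Let $\mathcal X_0$ be the set of embedded lines, and let $S_0$ list each of them once.

Give the lines independent uniform signs, and call a grid point \emph{good} if its $L$ lines are
all positive. The expected number of good points is $q^L2^{-L}=s/4$. A negative line contains
none. Given that a line is positive, its number $X$ of good points is binomial with mean
$q2^{1-L}=k/2$, because no other line meets it twice. Thus
$\P[X>k]\le2^{-k}\E2^X\le(\sqrt e/2)^k$. Let $F$ be the event that no line contains more than
$k$ good points. For large $L$,
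\[
 \E\bigl[\ind_F\cdot\#\{\text{good points}\}\bigr]\ge s/4-q^Lm(\sqrt e/2)^k\ge s/8,
\]
since $q^Lm=e^{O(L^2)}$ while $k=2^{L+2}$.

On $F$ there are at most $s$ good points, as $q^{L-1}$ parallel lines partition the grid. The
sum of their neurons, padded with zero units, then lies in $\Hc$. Each of these neurons has
correlation $L/4$ with the signs. Off $F$, use $h=0$. We obtain
\begin{equation}
\label{eq:grid}
 \Rad_{\Hc}(S_0)\ge\frac{sL}{32m}=\frac{\sqrt L}{32}\sqrt{\frac{sk}m}.
\end{equation}

For $S\sim D_x^m$, let $Z_p$ be the sum of the signs attached to the copies of $\Phi(p)$. The
vector $(Z_p)$ has the law of $(\varepsilon_p|Z_p|)$ for fresh independent signs
$\varepsilon_p$. Moreover, $\E|Z_p|$ does not depend on $p$ and is at least the probability
$(1-1/m)^{m-1}\ge1/e$ that $p$ is drawn exactly once. Jensen's inequality in $(|Z_p|)$ gives
$\E_S\Rad_{\Hc}(S)\ge\Rad_{\Hc}(S_0)/e$. The theorem now follows from \eqref{eq:grid}, because
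$\ellm\le L^2\log4$ and $32e(\log4)^{1/4}<100$.
\end{proof}

\section{Scope and open questions}

Section~\ref{sec:upper} reproves the upper-bound theorem of LSJGH in full. We have not revisited
their lower bounds, their results on the entire ball, or their learning guarantees.

The best exponent of $\ellm$ in \eqref{eq:main} lies between $1/4$ and $1$, and we do not
determine it. In our proof, one factor $\sqrt{\ellm}$ keeps the noise small on all $m$ inputs,
and the other comes from the range of scales $r$. The example of Section~\ref{sec:lower} uses a
growing $k$ and a specially chosen finite domain. It does not decide whether a logarithm is
needed for $k=1$, or for networks that are sparse on a whole ball or Boolean cube.

\end{document}
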